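# The Critical Discount Factor of Off-Policy TD Learning with Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the discount factors for which off-policy temporal difference (TD) learning with an infinitely wide ReLU network is stable in every Markov decision process. The states lie in an interval or a $d$-dimensional torus and are sampled from any continuous positive density. We study the mean dynamics with a target network of lag $\tau$ and weight decay $\lambda$. Two facts come first: $a)$ the supremum norm of neural tangent kernel regression with a small *complex* ridge has an explicit limit; $b)$ for any continuous kernel, norms of this kind give an exact formula for the critical discount factor. They yield a constant $\gamma_d$, independent of the depth and the sampling density, such that without weight decay: $i)$ below $\gamma_d$, a sufficiently slow target network stabilizes all tasks at once; $ii)$ above $\gamma_d$, every lag fails on some smooth task; $iii)$ $\gamma_1=1/\sqrt2$ and $\gamma_d=d^{O(1)}(\pi/d)^{d/2}$. Finally, we compute the threshold for small weight decay and large lag. It tends to one exactly when $d=1$ and $\lim\lambda\tau\ge 1/2$.

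*Keywords:* deadly triad, neural tangent kernel, target networks, temporal difference learning.

## 1. Introduction

Neural networks trained by temporal difference (TD) updates underlie many successes of reinforcement learning, from video games to continuous control [18, 15]. These methods combine function approximation, bootstrapping and off-policy data. The combination is known as the "*deadly triad*" [22], because it can make the value estimates diverge even for linear models [3, 23]. Practitioners respond with large networks, broad replay buffers and slowly moving target networks. Achiam et al. [1] asked for a characterization of divergence in terms of the neural tangent kernel (NTK) [11]. They gave a sufficient condition for stability, diagonal dominance of the kernel matrix, and noted that it is very restrictive.

Several groups have since analyzed TD learning in the kernel regime. Convergence is well understood when the data follow the stationary distribution of the evaluated policy [5, 2, 4]. Off-policy results need more. For example, [5] assumes a regularity condition that links the behavior policy to the greedy policies. On a finite state space, [21] proves convergence for discount factors below a bound that decreases with the number of actions.

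Target networks enlarge the stable range [26, 7, 13]. The strongest statement for over-parameterized models is due to Che et al. [6]. If the state-action space is finite and fully covered, a sufficiently slow target network makes TD learning converge for every discount factor. However, their bound on the required lag is inversely proportional to the smallest eigenvalue of the weighted kernel matrix. For the two-layer ReLU NTK on $n$ equally spaced states, this eigenvalue is of order $n^{-2}$ [12]. The guarantee therefore disappears as the state space becomes continuous.

These works leave a basic question open. Given a wide network and full coverage of a continuous state space, up to which discount factor is off-policy TD learning safe, and how much does a target network help? In this paper we answer it for the mean dynamics at infinite width. Section 2 studies NTK regression with a complex ridge, and Section 3 shows that its supremum norm decides stability. Section 4 computes the critical discount factor. Section 5 explains why the threshold cannot be seen on a fixed finite state space.

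### 1.1 Contributions

*• The supremum norm of NTK regression.* For ReLU networks of any depth, we find the limit of this norm as the ridge tends to zero along any ray of the right half-plane. The limit depends only on the angle of the ray and the dimension.

*• An exact stability criterion.* For every continuous kernel, lag and weight decay, we express the worst-case critical discount factor as the reciprocal of a loop gain. Below it, the error of TD learning is controlled by the bias of a supervised regression. No Bellman completeness, concentrability or smoothness of the transitions is needed.

*• A universal threshold.* Without weight decay, the supremum of the discount factors that target networks can make safe is an explicit constant $\gamma_d$. It equals $1/\sqrt2$ in dimension one and decays faster than exponentially in $d$.

*• The interplay of lag and weight decay.* When $\lambda$ is small and $\tau$ is large, the threshold is an explicit function of $\lambda\tau$. We also show that Q-learning attains the largest value of this function.

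### 1.2 Related works

Gordon [9] proved that fitted value iteration converges when the regression step does not expand the supremum norm. He also showed how an expanding regression step can be turned into a divergent example. Our criterion is a frequency-domain counterpart of this pair of results. Its sufficiency part is a small-gain argument [25] combined with the standard contour estimate for analytic semigroups [16]. Its necessity part resembles the formula for the complex stability radius [10]. The difference is that the destabilizing feedback must be a Markov kernel, so complex phases have to be produced by nonnegative weights.

For a real ridge, the local limit in Section 2 is an equivalent kernel in the sense of Silverman [20]. Maran and Szepesvári [17] recently gave logarithmic and polylogarithmic bounds on the supremum norm of kernel ridge regression under spectral assumptions. Here we need its exact limit, and we need it for complex ridges. On the interval we use the splitting of the two-layer NTK into a distance kernel and a $C^2$ kernel from Lai et al. [12], extended to any depth.

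Other routes to stability use normalization layers [24, 8], or noise in the mean-field regime [19]. To our knowledge, no earlier work identifies the critical discount factor of a wide network on a continuous state space.

**Notation.** The state space $\mathcal X$ is either $[0,1]$, in which case $d=1$, or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We write $[A]=\{1,\dots,A\}$ and $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z\ge0,\ z\ne0\}$. Operators act on bounded complex Borel functions. The symbol $\|\cdot\|$ denotes the supremum norm and the induced operator norm.

A *task* with $A$ actions consists of a transition law from $\mathcal X\times[A]$ to $\mathcal X$, a bounded reward $r$, and a policy to be evaluated, all Borel measurable. Let $Pf(x,a)=\mathbf E f(x',a')$, where $x'$ is the next state and $a'$ is drawn from the policy at $x'$. Then $\|P\|=1$. For a discount factor $\gamma\in(0,1)$, the value function solves $Q_\star=r+\gamma PQ_\star$.

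States are sampled from a fixed continuous probability density $p>0$, and the loss is summed over the actions. The network has one output per action. For a kernel $K$, let
$$Tf(x)=\int K(x,y)f(y)p(y)\,\mathrm dy,$$
applied to each output separately. In the kernel regime, the mean dynamics of TD learning are
$$\dot Q_t=T(r+\gamma P\bar Q_t-Q_t)-\lambda Q_t,\qquad \tau\dot{\bar Q}_t=Q_t-\bar Q_t,\qquad Q_0=\bar Q_0=0. \tag{1}$$
Here $\bar Q$ is the Polyak-averaged target network, $\tau\ge0$ is its lag, and $\lambda\ge0$ is the weight decay towards initialization. Plain TD learning is the case $\tau=\lambda=0$. We are interested in the *critical discount factor*
$$\gamma_{\rm crit}(A;\tau,\lambda)=\inf\Big\{\gamma\in(0,1):\ \sup_t\|Q_t\|=\infty\text{ for some task with $A$ actions}\Big\},$$
with $\inf\emptyset=1$. Duplicating an action shows that $\gamma_{\rm crit}(A;\tau,\lambda)\le\gamma_{\rm crit}(1;\tau,\lambda)$.

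## 2. Neural tangent kernel and its ridge operator

On the interval, let $\tilde x=(x,1)$. On the torus, use the usual encoding of angles, $\tilde x=(\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d,1)$. For $\theta\in[0,\pi]$, define angles $\theta_l\in[0,\pi]$ by
$$\theta_0=\theta,\qquad \cos\theta_{l+1}=\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi}.$$
Consider a fully connected ReLU network with $L\ge1$ hidden layers and biases in the first and last layers. Its NTK is [11, 14]
$$K(x,y)=1+|\tilde x||\tilde y|\,k_L(\theta),\qquad k_L(\theta)=\sum_{l=0}^{L}\cos\theta_l\prod_{j=l}^{L-1}\Big(1-\frac{\theta_j}{\pi}\Big), \tag{2}$$
where $\theta$ is the angle between $\tilde x$ and $\tilde y$.

The central object of this paper is the ridge operator
$$S(z)=T(T+z)^{-1}.$$
For $z>0$, the function $S(z)f$ is the population kernel ridge regression of $f$.

The following facts hold for any continuous positive semi-definite kernel. Put $\kappa=\max|K|$. The operator $T$ is positive semi-definite on $L^2(p)$, and it maps $L^2(p)$ into $C(\mathcal X)$ with norm at most $\kappa$. Hence $S$ is analytic on $\mathbb C\setminus(-\infty,0]$, we have $I-S(z)=z(T+z)^{-1}$, and
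$$\|S(z)\|\le\kappa/|z|,\qquad z\in\mathbb H. \tag{3}$$
Moreover, $S(z)$ has the continuous integral kernel $s_z(x,\cdot)=p\,(T+z)^{-1}K(x,\cdot)$, so that $\|S(z)\|=\max_x\int|s_z(x,y)|\,\mathrm dy$.

For $|\phi|\le\pi/2$, define
$$w_\phi(x)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{e^{i\langle x,\xi\rangle}\,\mathrm d\xi}{1+e^{i\phi}|\xi|^{d+1}},\qquad \Lambda_d(\phi)=\int_{\mathbb R^d}|w_\phi(x)|\,\mathrm dx. \tag{4}$$
The next two results are proved in Appendix A.

**Theorem 2.1 (Local limit of the ridge operator).** *Let $K$ be the NTK (2). Then $\sup_{z\in\mathbb H}\|S(z)\|<\infty$. As $z\to0$ in $\mathbb H$, the following statements hold uniformly in $\phi=\arg z$.*

*$i)$ $\|S(z)\|=\Lambda_d(\phi)+o(1)$. Also, $\int|s_z(x,y)|\,\mathrm dy=\Lambda_d(\phi)+o(1)$ for each fixed $x$ other than an endpoint of the interval.*

*$ii)$ For every $\delta>0$, $\ \sup_x\int_{\operatorname{dist}(x,y)>\delta}|s_z(x,y)|\,\mathrm dy\to0$.*

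*$iii)$ $\|S(z)f-f\|\le C|z|^{1/(d+1)}(\|f\|+\operatorname{Lip}f)$ for every Lipschitz function $f$.*

**Proposition 2.2 (Values of $\Lambda_d$).** *The function $\Lambda_d$ is finite, even, continuous and at least one. We have $\Lambda_1(\phi)=\sec(\phi/2)$. For $d\ge2$, we have $\Lambda_d(0)>1$ and*
$$d^{-C}\le\Lambda_d(\phi)\Big(\frac{2(\pi-|\phi|)}{d}\Big)^{d/2}\le d^{C}$$
*for some absolute constant $C$.*

In dimension one, NTK regression with a small real ridge is therefore almost a non-expansion. With a small imaginary ridge, its norm is close to $\sqrt2$. The next section shows why imaginary ridges matter.

## 3. The loop gain determines the stability of TD learning

In this section, $K$ is any continuous positive semi-definite kernel. Define the transfer function and the *loop gain* by
$$G(z)=\frac{S(z+\lambda)}{1+\tau z},\qquad N=N(\tau,\lambda)=\sup_{z\in\mathbb H}\|G(z)\|. \tag{5}$$
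The loop gain depends on the learner but not on the task.

**Theorem 3.1.** *For all $\tau,\lambda\ge0$ and $A\ge1$, we have $\gamma_{\rm crit}(A;\tau,\lambda)\ge\min\{1,1/N\}$. For $A\ge3$, we also have $\gamma_{\rm crit}(A;\tau,\lambda)\le\sec(\pi/A)/N$. In particular,*
$$\inf_A\gamma_{\rm crit}(A;\tau,\lambda)=\min\{1,\,1/N(\tau,\lambda)\}.$$

*Proof.* The lower bound is Proposition 3.2 below. For the upper bound, let $\gamma<1$ satisfy $\gamma N>\sec(\pi/A)$. By continuity, there are $z_0$ with $\operatorname{Re}z_0>0$ and distinct states $x_1,\dots,x_A$ such that
$$\frac{\gamma}{|1+\tau z_0|}\int|s_{z_0+\lambda}(x_j,y)|\,\mathrm dy>\sec(\pi/A),\qquad j\in[A].$$
Take a policy that plays action $j$ at $x_j$, and let $\rho_j=\delta_{x_j}$. Let $f_k(y,a)$ be zero for $a\ne k$, and the conjugate of the phase of $s_{z_0+\lambda}(x_k,y)$ for $a=k$. The matrix $M$ of Proposition 3.3 is then diagonal and satisfies (7) with $n=A$. That proposition gives a divergent task. ∎

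The two propositions carry more information than the theorem. Their proofs are in Appendix B.

**Proposition 3.2 (Stability).** *Suppose that $\gamma N<1$. Then $\sup_t\|Q_t\|<\infty$ for every task, and*
$$\|Q_t-Q_\star\|\le C\Big(\big\|Q_\star-S(\lambda+1/t)Q_\star\big\|+\frac\tau t\|Q_\star\|\Big),\qquad t>0. \tag{6}$$
*The constant $C$ depends neither on the task nor on the number of actions.*

**Proposition 3.3 (Instability).** *Fix a policy, a number $z_0$ with $\operatorname{Re}z_0>0$, and $n\ge3$ probability measures $\rho_1,\dots,\rho_n$ on $\mathcal X$. Let $\ell_j(f)$ be the mean of $f(x,a)$ when $x\sim\rho_j$ and $a$ follows the policy. Suppose that $f_1,\dots,f_n$ satisfy $\sum_k|f_k|\le1$, and that the matrix $M_{jk}=\gamma\,\ell_j(G(z_0)f_k)$ satisfies*
$$|M_{jj}|-\sum_{k\ne j}|M_{jk}|>\sec(\pi/n),\qquad j\in[n]. \tag{7}$$
*Then there is a task for which*
$$\limsup_{t\to\infty}t^{-1}\log\|Q_t\|\ge\operatorname{Re}z_0.$$
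*Its reward is the real or imaginary part of some $f_k$. Its transition law is $\sum_jB_j(x,a)\rho_j$, where each $B_j(x,a)>0$ is a smooth function of $f_1(x,a),\dots,f_n(x,a)$.*

## 4. The critical discount factor of wide ReLU networks

From now on, $K$ is the NTK (2), of any depth. Call a task *smooth* if it has one action, a $C^\infty$ reward and a strictly positive $C^\infty$ transition density. The value function of a smooth task is $C^\infty$. The results of this section are proved in Appendix C.

### 4.1 Target networks stabilize TD learning up to a universal threshold

Define
$$\gamma_d=1/\Lambda_d(\pi/2).$$
By Proposition 2.2,
$$\gamma_1=\frac1{\sqrt2},\qquad \gamma_d=d^{O(1)}\Big(\frac\pi d\Big)^{d/2}\quad(d\ge2).$$

**Theorem 4.1 (The critical discount factor).** *Let $\lambda=0$. For every $A\ge1$ and $\tau\ge0$,*
$$0<\gamma_{\rm crit}(A;\tau,0)\le\gamma_d,\qquad\text{and}\qquad\lim_{\tau\to\infty}\gamma_{\rm crit}(A;\tau,0)=\gamma_d.$$
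*More precisely, the following statements hold.*

*$i)$ If $\gamma<\gamma_d$, there is $\tau_0$ such that $Q_t$ is bounded for every $\tau\ge\tau_0$ and every task. For these lags, $\|Q_t-Q_\star\|\to0$ if $Q_\star$ is continuous, and $\|Q_t-Q_\star\|=O(t^{-1/(d+1)})$ if $Q_\star$ is Lipschitz.*

*$ii)$ If $\gamma>\gamma_d$, then for every $\tau\ge0$ there is a smooth task for which $\limsup_t t^{-1}\log\|Q_t\|>0$.*

In part $i)$ the transitions are arbitrary. They may be deterministic or discontinuous, and the law of the next state may be singular with respect to $p$. In part $ii)$ the sampling may be uniform, and the transitions, the reward and the value function are all smooth. Changing the depth or the sampling density does not move the threshold.

### 4.2 Small weight decay removes the threshold only in dimension one

For $0\le\beta<\infty$, define
$$\gamma_d(\beta)=\inf_{0\le\phi<\pi/2}\frac{\sqrt{1+\beta^2\tan^2\phi}}{\Lambda_d(\phi)},\qquad\text{and put}\qquad\gamma_d(\infty)=\frac1{\Lambda_d(0)}. \tag{8}$$
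This function is non-decreasing and at most one. Lemma C.1 shows that $\gamma_d(0)=\gamma_d$.

**Theorem 4.2.** *Suppose that $\tau\to\infty$, $\lambda\to0$ and $\lambda\tau\to\beta\in[0,\infty]$. Then*
$$\gamma_{\rm crit}(A;\tau,\lambda)\to\gamma_d(\beta)$$
*uniformly in $A$. The limit equals one if and only if $d=1$ and $\beta\ge1/2$.*

For one-dimensional states, this gives a simple rule. For any $\gamma<1$, a sufficiently small weight decay $\lambda>0$ and a lag $\tau\ge1/(2\lambda)$ make every task stable, and the constant $1/2$ cannot be lowered. In high dimension even the best value, $\gamma_d(\infty)=d^{O(1)}(2\pi/d)^{d/2}$, is tiny. Already for $d=3$ we have $1/4\le\gamma_3\le1/\sqrt8$ and $\gamma_3(\infty)\approx0.72$ (Remark A.4).

The value $\gamma_d(\infty)$ is also attained in the control problem. The mean dynamics of Q-learning are (1) with $P$ replaced by $P_*f(x,a)=\mathbf E\max_{a'}f(x',a')$. Let $Q_{\rm opt}$ be the optimal value function.

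**Proposition 4.3.** *Let $\gamma<\gamma_d(\infty)$. There are $\lambda_0,C>0$ with the following property. For $0<\lambda\le\lambda_0$ and $\tau\ge C/\lambda^2$, Q-learning converges uniformly in every Markov decision process on $\mathcal X$, and its limit satisfies*
$$\|Q_\infty-Q_{\rm opt}\|\le C\|Q_{\rm opt}-S(\lambda)Q_{\rm opt}\|.$$

With one action, Q-learning is TD learning. By Theorem 4.2, the constant $\gamma_d(\infty)$ in this proposition cannot be increased.

## 5. Why finite state spaces hide the threshold

Theorem 4.1 may seem to conflict with the guarantee of [6], which covers every $\gamma<1$. The loop gain reconciles the two results. On a fully covered finite state space, $T$ is an invertible matrix. Thus $S(z)\to I$ as $z\to0$, and $N(\tau,0)\to1$ as $\tau\to\infty$.

On a continuum, the eigenvalues of $T$ accumulate at zero. Whatever the lag, some spatial scale is learned much more slowly than the target network moves. At that scale the target network has almost no effect. In dimension one, the response at $x$ to a slowly oscillating target at $y$ is close to $\frac k2e^{-k|x-y|}$, with $\arg k=\pm\pi/4$. This response integrates to one, but its modulus integrates to $\sqrt2$. The task in Proposition 3.3 sends each state $y$ to successors whose values oscillate with the compensating phase. All contributions then add up, and the feedback has gain close to $\sqrt2\,\gamma$.

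The instability does not require infinitely many samples.

**Corollary 5.1.** *Let $\lambda=0$, $\gamma>\gamma_d$ and $\tau\ge0$, and consider the task constructed for Theorem 4.1 $ii)$. Replace the expectations in (1) by averages over $m$ independent transitions with starting states drawn from $p$. Almost surely, for all sufficiently large $m$, the resulting flow diverges exponentially.*

## 6. Discussion and conclusion

We expressed the worst-case stability of off-policy TD learning through the supremum norm of kernel regression with a complex ridge, and we computed the limit of this norm for ReLU networks. Without weight decay, target networks can make every discount factor below $\gamma_d$ safe, and none above it. With small weight decay the threshold becomes $\gamma_d(\lambda\tau)$, which reaches one only in dimension one.

The results concern the mean dynamics at infinite width, with Polyak-averaged targets. They are worst-case statements, and the divergent task depends on the lag. We have not treated the endpoint $\gamma=\gamma_d$, periodic target updates, or domains with a boundary in dimension $d\ge2$. Another open question is the critical discount factor of Q-learning without weight decay, for which Theorem 4.1 gives only the upper bound $\gamma_d$.

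## Appendix A. Proof of Section 2

Put $\alpha=L(L+1)/\pi$ and $\sigma=d+1$.

**Lemma A.1.** *The function $k_L$ is $C^\infty$ on $[0,\pi]$, and $k_L'(0)=-\alpha/2$. Moreover, $k_L(\theta)=\sum_{j\ge0}a_j\cos^j\theta$, where the $a_j\ge0$ are summable and $a_j>0$ for all even $j\ge2$.*

*Proof.* As $\theta$ runs through $[0,\pi]$, the number $\cos\theta_1$ decreases strictly from $1$ to $0$. We can write $1-\cos\theta_1=\theta^2b(\theta)/2$, with $b$ smooth and positive and $b(0)=1$. Thus
$$\theta_1=2\arcsin\big(\theta\sqrt{b(\theta)}/2\big),$$
where the argument of the arcsine is at most $1/\sqrt2$. By iteration, each $\theta_l$ is smooth in $\theta$, vanishes at $0$, and has derivative $1$ there. Hence $k_L$ is smooth and $k_L'(0)=-\sum_{l=0}^L(L-l)/\pi=-\alpha/2$.

Let $u=\cos\theta$. Then
$$1-\frac\theta\pi=\frac12+\frac{\arcsin u}{\pi},\qquad \cos\theta_1=\frac1\pi+\int_0^u\Big(\frac12+\frac{\arcsin v}\pi\Big)\mathrm dv.$$
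Both are power series in $u$ with nonnegative coefficients summing to one. Products and compositions preserve this property. The term $l=0$ of (2) dominates $2^{1-L}u\arcsin(u)/\pi$ coefficient by coefficient, which gives the strict positivity. ∎

Let $T_0$ and $S_0$ be the operators obtained when $p$ is replaced by the constant $1$.

**Lemma A.2.** *On the torus, $S_0$ satisfies $i)$–$iii)$ of Theorem 2.1. The map $\phi\mapsto w_\phi$ is continuous into $L^1(\mathbb R^d)$.*

*Proof.* **Eigenvalues.** We have $K(x,y)=F(x-y)$, where
$$F(x)=1+(d+1)k_L(\theta(x)),\qquad\cos\theta(x)=\frac{1+\sum_j\cos x_j}{d+1}>-1.$$
The eigenvalues of $T_0$ are $\mu_n=\int_{\mathbb T^d}F(x)e^{-i\langle n,x\rangle}\mathrm dx$ for $n\in\mathbb Z^d$. The Fourier coefficients of $\cos^j\theta(x)$ are nonnegative, and they are positive when $\sum_l|n_l|\le j$. Lemma A.1 therefore gives $\mu_n>0$ for all $n$.

**Symbol.** The function $F$ is smooth away from $0$. Near $0$ we have
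$$(d+1)\sin^2(\theta/2)=\sum_j\sin^2(x_j/2).$$
So $\theta$ is a smooth function of the polar coordinates of $x$, and $\theta=|x|/\sqrt{d+1}+O(|x|^3)$. By Lemma A.1,
$$F(x)=F(0)-c|x|+e(x),\qquad c>0,\qquad|\partial^\nu e(x)|\le C_\nu|x|^{2-|\nu|}\quad(0<|x|\le1).$$

Let $\chi$ be a smooth radial cutoff supported in the unit ball and equal to one near $0$. Let $\mu(\xi)$ be the Fourier transform of $\chi F$ on $\mathbb R^d$. We claim that, for some $c_0>0$,
$$\big|\partial^\nu\big(\mu(\xi)-c_0|\xi|^{-\sigma}\big)\big|\le C_\nu|\xi|^{-\sigma-1-|\nu|},\qquad|\xi|\ge1. \tag{9}$$
Away from the origin, the transform of $-|x|$ is a positive multiple of $|\xi|^{-\sigma}$. The transforms of $\chi$ and $(1-\chi)|x|$ decay rapidly on $|\xi|\ge1$, together with all their derivatives. Finally, split $\chi e$ into smooth dyadic pieces supported on $|x|\asymp2^{-j}$. The $\nu$-th derivative of the transform of the $j$-th piece is
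$$O\big(2^{-j(d+2+|\nu|)}(1+2^{-j}|\xi|)^{-J}\big)\quad\text{for every }J.$$
Summing over $j$ proves (9).

Since $(1-\chi)F$ is smooth on the torus, $\mu_n-\mu(n)$ decays rapidly. Adding a small bump at each lattice point changes $\mu$ by a Schwartz function and makes $\mu(n)=\mu_n$. By (9), $\mu>0$ outside a ball. Since all $\mu_n>0$, a further smooth change on a bounded set makes $\mu$ positive everywhere and keeps its lattice values. The estimate (9) still holds.

**Rescaling.** Write $z=c_0\epsilon^\sigma e^{i\phi}$ with $0<\epsilon\le1$, and put
$$b_\epsilon(\xi)=\frac{c_0\epsilon^\sigma}{\mu(\xi/\epsilon)},\qquad b_0(\xi)=|\xi|^\sigma,\qquad m_{\epsilon,\phi}=\frac1{1+e^{i\phi}b_\epsilon}.$$
By (9), $b_\epsilon\asymp(\epsilon+|\xi|)^\sigma$ and $|\partial^\nu b_\epsilon|\le C(\epsilon+|\xi|)^{\sigma-|\nu|}$. Also, $\partial^\nu b_\epsilon(\xi)\to\partial^\nu b_0(\xi)$ as $\epsilon\to0$ for $\xi\neq0$. Since $|1+e^{i\phi}b|\ge(1+b)/\sqrt2$ for $b\ge0$, we get
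$$|\partial^\nu m_{\epsilon,\phi}(\xi)|\le C(1+|\xi|)^{-\sigma},\qquad|\nu|\le d+1.$$
By dominated convergence, $(\epsilon,\phi)\mapsto m_{\epsilon,\phi}$ is continuous from $[0,1]\times[-\pi/2,\pi/2]$ into the Sobolev space $H^{d+1}(\mathbb R^d)$.

Let $w_{\epsilon,\phi}$ be the inverse Fourier transform of $m_{\epsilon,\phi}$, so that $w_{0,\phi}=w_\phi$. By Cauchy–Schwarz and Plancherel, it depends continuously on $(\epsilon,\phi)$ in $L^1((1+|x|)\mathrm dx)$.

Finally, $m_{\epsilon,\phi}(\epsilon n)=\mu_n/(\mu_n+z)$. Thus $S_0(z)$ is the convolution with the periodization of $\epsilon^{-d}w_{\epsilon,\phi}(\cdot/\epsilon)$. On $\mathbb R^d$, this function has $L^1$ norm $\Lambda_d(\phi)+o(1)$, first absolute moment $O(\epsilon)$, and integral $1+O(|z|)$. The moment bound shows that periodization changes the norm by $O(\epsilon)$. Statements $i)$–$iii)$ follow. ∎

**Lemma A.3.** *On the interval, $S_0$ satisfies $i)$–$iii)$ of Theorem 2.1.*

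*Proof.* **Splitting the kernel.** Here $\theta=|\arctan x-\arctan y|$ and $|\tilde x||\tilde y|\sin\theta=|x-y|$. Write $K=D+R$, where
$$D(x,y)=\frac\alpha2\big(1-|x-y|\big),\qquad R(x,y)=1-\frac\alpha2+|\tilde x||\tilde y|\Big(k_L(\theta)+\frac\alpha2\sin\theta\Big).$$
The last bracket has derivative zero at $\theta=0$. Hence $R$ is $C^2$ on the square, and it is smooth on each of the closed triangles $\{x\le y\}$ and $\{x\ge y\}$. For $L=1$ this is the splitting of [12], up to an additive constant.

Let $\mathcal M$ be the space of finite signed measures on $[0,1]$. Let $\mathcal W$ be the Banach space of absolutely continuous functions whose derivative has bounded variation. We have $(D\nu)''=-\alpha\nu$ on $(0,1)$, and $D\delta_0,D\delta_1$ form a basis of the affine functions. Thus $D:\mathcal M\to\mathcal W$ is an isomorphism. By Arzelà–Ascoli, $R:\mathcal M\to C^2[0,1]\subset\mathcal W$ is compact.

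We next check that $K$ is injective on $\mathcal M$. Suppose that $K\nu=0$, and let $\tilde\nu$ be the image of $|\tilde x|\,\nu(\mathrm dx)$ under $\arctan$. Expand $\iint K\,\mathrm d\nu\,\mathrm d\nu=0$ by Lemma A.1. All terms are nonnegative, so
$$\iint\cos^j(t-t')\,\mathrm d\tilde\nu(t)\,\mathrm d\tilde\nu(t')=0\quad\text{for all even }j\ge2.$$
The binomial formula gives $\int e^{2int}\mathrm d\tilde\nu(t)=0$ for all $n\in\mathbb Z$. Since $\tilde\nu$ is supported on $[0,\pi/4]$, it vanishes. By the Fredholm alternative, $K:\mathcal M\to\mathcal W$ is an isomorphism.

**A differential equation.** Let $V=S_0(z)f$ and $u=(f-V)/z$, so that $V=T_0u$. If $h=K\nu\in\mathcal W$, then
$$\Big|\int hu\,\mathrm dy\Big|=\Big|\int V\,\mathrm d\nu\Big|\le C\|h\|_{\mathcal W}\|V\|.$$
Apply this to $\partial_x^2R(x,\cdot)$, to $\partial_xR(0,\cdot)+\alpha/2$, and to $\partial_xR(1,\cdot)-\alpha/2$. These functions are continuous and piecewise smooth, with uniformly bounded $\mathcal W$ norms. With $k=\sqrt{\alpha/z}$, so that $\operatorname{Re}k=|k|\cos(\phi/2)$, we obtain
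$$-V''+k^2V=k^2f+e\quad\text{a.e.},\qquad\|e\|+|V'(0)|+|V'(1)|\le C\|V\|. \tag{10}$$

The Neumann Green function of $-\partial^2+k^2$ is
$$g(x,y)=\frac1{2k}\sum_{n\in\mathbb Z}\Big(e^{-k|x-y+2n|}+e^{-k|x+y+2n|}\Big),$$
and $|g|\le C/|k|$ when $|k|\ge1$. Green's formula and (10) give
$$\begin{aligned}V(x)&=\int_0^1g(x,y)\big(k^2f+e\big)(y)\,\mathrm dy+g(x,1)V'(1)-g(x,0)V'(0)\\&=\int_0^1k^2g(x,y)f(y)\,\mathrm dy+O(|z|^{1/2})\|V\|.\end{aligned}$$
Unfolding the reflections yields $\int k^2g\,\mathrm dy=1$ and
$$\int_0^1|k^2g(x,y)|\,\mathrm dy\le\frac{|k|}{\operatorname{Re}k}=\sec(\phi/2).$$
Thus $\|V\|\le C\|f\|$ for small $z$, and the rows of $S_0(z)$ differ from $k^2g(x,\cdot)$ by $O(|z|^{1/2})$ in $L^1$.

For fixed $x\in(0,1)$ the reflected terms are negligible, so the last inequality is asymptotically an equality. Every distance in the sum defining $g$ is at least $|x-y|$, which gives $\int|x-y||k^2g|\,\mathrm dy\le C/|k|$. Finally, for $d=1$ we have $w_\phi(x)=\frac12e^{-i\phi/2}\exp(-e^{-i\phi/2}|x|)$, so $\Lambda_1(\phi)=\sec(\phi/2)$. Statements $i)$–$iii)$ follow. ∎

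*Proof of Theorem 2.1.* Let $V=S(z)f$, so that $zV=T_0[p(f-V)]$. Fix $x$, divide by $p(x)$, and add $T_0V$ to both sides. This gives
$$V=S_0\big(z/p(x)\big)\Big[f+\Big(\frac p{p(x)}-1\Big)(f-V)\Big].$$
Evaluate at $x$. The density $p$ is uniformly continuous and bounded below. Properties $i)$ and $ii)$ of $S_0$ therefore give
$$\big|V(x)-S_0\big(z/p(x)\big)f(x)\big|\le o(1)\,\|f-V\|,$$
uniformly in $x$ and $\phi$. It follows that $\|V\|\le C\|f\|$ for small $z$. Consequently, the rows at $x$ of $S(z)$ and $S_0(z/p(x))$ differ by $o(1)$ in $L^1$, which proves $i)$ and $ii)$.

The same inequality gives
$$\|V-f\|\le2\sup_x|S_0(z/p(x))f(x)-f(x)|$$
for small $z$, which proves $iii)$. Boundedness on all of $\mathbb H$ follows from $i)$ and (3). ∎

*Proof of Proposition 2.2.* Finiteness, continuity and the case $d=1$ were proved above. Evenness follows from $w_{-\phi}=\overline{w_\phi}$, and $\Lambda_d\ge1$ follows from $\int w_\phi=1$.

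Let $d\ge2$. If $\Lambda_d(0)=1$, then $w_0$ is a probability density with characteristic function $1-o(|\xi|^2)$. By Fatou's lemma its second moment is zero, which is impossible.

Now let $\phi\ge0$. Both $w_\phi$ and its Fourier transform are bounded and integrable. For $0<\operatorname{Re}a<d$, the formula for the Fourier transform of $|x|^{-a}$ gives
$$\int w_\phi(x)|x|^{-a}\mathrm dx=\frac{2^{1-a}\,\Gamma(\frac{d-a}2)}{\Gamma(\frac d2)\Gamma(\frac a2)}\int_0^\infty\frac{v^{a-1}\,\mathrm dv}{1+e^{i\phi}v^\sigma}=\frac{2^{-a}\,\Gamma(\frac{d-a}2)}{\Gamma(\frac d2)\Gamma(1+\frac a2)}\,\frac{\pi a/\sigma}{\sin(\pi a/\sigma)}\,e^{-i\phi a/\sigma}.$$
Let $a\to2iy$, and put $b=d/2-1$. Then
$$h(y):=\int w_\phi(x)\,|x/2|^{-2iy}\,\mathrm dx=\frac{\Gamma(1+b-iy)}{\Gamma(1+b)\Gamma(1+iy)}\,\frac{2\pi y/\sigma}{\sinh(2\pi y/\sigma)}\,e^{2\phi y/\sigma}.$$
Since $w_\phi$ is radial, $h$ is the Fourier transform of a function of $2\log|x/2|$ whose $L^1(\mathbb R)$ norm is $\Lambda_d(\phi)$. Hence, by Cauchy–Schwarz and Plancherel,
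$$\sup|h|\le\Lambda_d(\phi)\le\|h\|_{L^2}+\|h'\|_{L^2}.$$

The recursion for $\Gamma$, together with $|\Gamma(\frac32+iy)/\Gamma(1+iy)|\asymp(1+|y|)^{1/2}$ when $d$ is odd, gives
$$c|y|^b\le\Big|\frac{\Gamma(1+b+iy)}{\Gamma(1+iy)}\Big|\le C(|y|+d)^b$$
with absolute constants. Put $\eta=2(\pi-\phi)/\sigma$. For $y\ge0$ we get $|h(y)|\ge cy^be^{-\eta y}/\Gamma(1+b)$. Taking $y=b/\eta$ and using Stirling's formula yields $\Lambda_d(\phi)\ge cd^{-1/2}\eta^{-b}$.

For the upper bound, let $v=|y|+d$. The digamma function is $O(|\zeta|)$ on $\operatorname{Re}\zeta\ge1$, so $|h'|\le Cv|h|$. Since $\eta d\le2\pi$, we obtain
$$|h|+|h'|\le \frac{Cv^{b+2}e^{-\eta v}}{\Gamma(1+b)}.$$
Therefore
$$\Lambda_d(\phi)\le\frac{C\,\Gamma(2b+5)^{1/2}}{(2\eta)^{b+5/2}\,\Gamma(1+b)}\le d^{C}\eta^{-b}.$$
Finally, $\eta^{-b}=d^{O(1)}\big(d/(2(\pi-\phi))\big)^{d/2}$. ∎

**Remark A.4.** For $d=3$, the inverse transform of $(|\xi|^2+k^2)^{-1}$ is $e^{-k|x|}/(4\pi|x|)$. Partial fractions give
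$$\Lambda_3(\phi)=\frac12\int_0^\infty v\,\big|e^{-k_+v}-e^{-k_-v}\big|\,\mathrm dv,\qquad k_\pm=e^{i(\pm\pi-\phi)/4}.$$
For $\phi=\pi/2$, the triangle inequality gives $\sqrt8\le\Lambda_3(\pi/2)\le4$. For $\phi=0$, we get $\Lambda_3(0)=\coth\frac\pi2+\frac\pi2\operatorname{csch}^2\frac\pi2\approx1.387$.

## Appendix B. Proof of Section 3

Equation (1) is a linear differential equation with bounded coefficient operators. Let $\hat Q(z)=\int_0^\infty e^{-zt}Q_t\,\mathrm dt$. Suppose that $\operatorname{Re}z$ is positive and exceeds the exponential growth rate of $Q_t$. Then the transform of $\bar Q$ is $\hat Q(z)/(1+\tau z)$, and
$$\big(I-\gamma G(z)P\big)\hat Q(z)=\frac1zS(z+\lambda)r=\frac{1+\tau z}{z}\,G(z)r. \tag{11}$$

*Proof of Proposition 3.2.* By (3) and (5), $\|S(z+\lambda)\|\le C_1:=\max\{(1+\tau)N,\kappa\}$ on $\mathbb H$. We first extend the bounds slightly beyond the imaginary axis, using the identity
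$$S(\zeta')=S(\zeta)\Big[I+\frac{\zeta'-\zeta}{\zeta}\big(I-S(\zeta)\big)\Big]^{-1}.$$
Let $z'$ be obtained from a nonzero imaginary $z$ by a rotation through an angle at most $\delta$. Then $|z'-z|\le\delta|z+\lambda|$ and $|1+\tau z'|\ge(1-\delta)|1+\tau z|$. For small $\delta$, it follows that
$$\|S(z'+\lambda)\|\le\frac{\|S(z+\lambda)\|}{1-\delta(1+C_1)}.$$
We can therefore fix $\delta>0$ and $\varrho<1$ such that
$$\gamma\|G(z)\|\le\varrho,\qquad\|S(z+\lambda)\|\le2C_1\qquad\text{on }\ \Sigma=\{z\ne0:|\arg z|\le\pi/2+\delta\}.$$

Let $E_t=Q_t-Q_\star$. Substituting $r=Q_\star-\gamma PQ_\star$ into (11) gives
$$\hat E(z)=-\big(I-\gamma G(z)P\big)^{-1}\Big[\frac1z\big(I-S(z+\lambda)\big)Q_\star+\gamma\tau\,G(z)PQ_\star\Big]. \tag{12}$$
Since $\|P\|=1$, the inverse has norm at most $1/(1-\varrho)$ on $\Sigma$. Thus (12) continues $\hat E$ analytically to $\Sigma$.

Fix $t>0$. Put $\zeta=z+\lambda$, $\zeta_0=\lambda+1/t$ and $\Delta=\|(I-S(\zeta_0))Q_\star\|$. We have
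$$I-S(\zeta)=\Big[\frac\zeta{\zeta_0}S(\zeta)+I-S(\zeta)\Big]\big(I-S(\zeta_0)\big),\qquad\Big|\frac\zeta{\zeta_0}\Big|\le1+t|z|.$$
Hence, on $\Sigma$,
$$\|\hat E(z)\|\le C\big((|z|^{-1}+t)\Delta+\tau\|Q_\star\|\big).$$

Because the coefficients of (1) are bounded operators, $\hat E$ is analytic near infinity and is $O(1/|z|)$ there. The contour of Laplace inversion can thus be moved to the boundary $\mathcal C$ of $\Sigma\cap\{|z|\ge1/t\}$:
$$E_t=\frac1{2\pi i}\int_{\mathcal C}e^{zt}\hat E(z)\,\mathrm dz.$$
On $\mathcal C$ we have $|z|^{-1}\le t$, and $\int_{\mathcal C}|e^{zt}||\mathrm dz|\le C/t$. This proves (6). The right-hand side of (6) is bounded for $t\ge1$, and $Q_t$ is continuous in $t$, so $Q_t$ is bounded. ∎

*Proof of Proposition 3.3.* Let $v=(e^{2\pi ij/n})_{j\in[n]}$. For $c\ne0$, looking at a coordinate of largest modulus and using (7) shows that $\|Mc\|>\sec(\pi/n)\|c\|$. Thus $M$ is invertible, and $c=M^{-1}v$ satisfies $\|c\|<\cos(\pi/n)$. The function $f=\sum_kc_kf_k$ therefore takes its values in the interior of the regular polygon with vertices $v_1,\dots,v_n$.

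Identify $\mathbb C$ with $\mathbb R^2$. The gradient of $\eta\mapsto\log\sum_je^{\langle\eta,v_j\rangle}$ is a diffeomorphism from $\mathbb R^2$ onto this interior. Let $\eta(x,a)$ be the preimage of $f(x,a)$, and put
$$B_j=\frac{e^{\langle\eta,v_j\rangle}}{\sum_le^{\langle\eta,v_l\rangle}}.$$
Then $B_j>0$, $\sum_jB_j=1$ and $\sum_jB_jv_j=f$.

Take $\sum_jB_j(x,a)\rho_j$ as the transition law. Then $P=B\ell$, where $\ell=(\ell_1,\dots,\ell_n)^{\mathsf T}$ and $Bu=\sum_ju_jB_j$. The $n\times n$ matrix $J=\gamma\,\ell\,G(z_0)B$ satisfies
$$Jv=\gamma\,\ell\,G(z_0)f=Mc=v.$$
So there is $u\ne0$ with $u^{\mathsf T}J=u^{\mathsf T}$, and consequently
$$u^{\mathsf T}\ell\,\big(I-\gamma G(z_0)P\big)=u^{\mathsf T}(I-J)\,\ell=0.$$

Since $u^{\mathsf T}M\ne0$, the real or imaginary part $r$ of some $f_k$ satisfies $u^{\mathsf T}\ell\,G(z_0)r\ne0$. For this reward, equation (11) has no solution at $z=z_0$. The growth rate of $Q_t$ is therefore at least $\operatorname{Re}z_0$. ∎

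## Appendix C. Proof of Sections 4 and 5

Theorems 4.1 and 4.2 follow from the next two lemmas.

**Lemma C.1.** *Suppose that $\tau\to\infty$, $\lambda\to0$ and $\lambda\tau\to\beta\in[0,\infty]$, where $\lambda=0$ is allowed. Then $\limsup N(\tau,\lambda)\le1/\gamma_d(\beta)$. Moreover, $\gamma_d(0)=\gamma_d$.*

*Proof.* The non-decreasing function $\gamma_d(\cdot)$ is continuous on $[0,\infty]$. On $(0,\infty)$ this follows from $\gamma_d(\beta')\le\gamma_d(\beta)\max\{1,\beta'/\beta\}$. At $0$ it holds because an infimum of continuous functions is upper semi-continuous. At $\infty$ it holds because $\Lambda_d$ is continuous and bounded, which forces the near-minimizers in (8) to tend to $0$.

By Theorem 2.1, $G$ is bounded and analytic on the open right half-plane and continuous on $\mathbb H$. The Phragmén–Lindelöf principle gives $N=\sup_{\omega\neq0}\|G(i\omega)\|$.

Given $\epsilon>0$, choose $r_0>0$ such that $\|S(z)\|\le\Lambda_d(\arg z)+\epsilon$ for $z\in\mathbb H$ with $|z|\le2r_0$. For $|\omega|\ge r_0$ we have $\|G(i\omega)\|\le C/(\tau r_0)\to0$.

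Now let $|\omega|\le r_0$ and $0<\lambda\le r_0$, and put $\phi=\arctan(|\omega|/\lambda)$. Then $\tau|\omega|=\lambda\tau\tan\phi$, so
$$\|G(i\omega)\|\le\frac1{\gamma_d(\lambda\tau)}+\epsilon.$$
For $\lambda=0$ we have instead $\|G(i\omega)\|\le\Lambda_d(\pi/2)+\epsilon\le1/\gamma_d(0)+\epsilon$. This proves the first claim.

The same argument shows that $\limsup_{\tau\to\infty}N(\tau,0)\le\Lambda_d(\pi/2)$. On the other hand, letting $z\to0$ along a ray in (5) gives $N(\tau,0)\ge\Lambda_d(\phi)$ for all $\tau$ and $\phi$. Hence $\Lambda_d$ attains its maximum at $\pi/2$, and $\gamma_d(0)=\gamma_d$. ∎

**Lemma C.2.** *Fix $\phi\in[0,\pi/2)$. Let $(\tau,\lambda,z_0)$ run through a sequence such that*
$$\operatorname{Re}z_0>0,\qquad\arg(z_0+\lambda)=\phi,\qquad z_0+\lambda\to0,\qquad|1+\tau z_0|\to b<\gamma\Lambda_d(\phi).$$
*Then, for all sufficiently late terms, Proposition 3.3 produces a smooth task.*

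*Proof.* Choose $n\ge3$ with $\gamma\Lambda_d(\phi)/b>\sec(\pi/n)$. Fix disjoint open balls $U_1,\dots,U_n$ with centers $x_1,\dots,x_n$ in the interior of $\mathcal X$. Let $\rho_j=\delta_{x_j}$. Let $f_k$ be the conjugate of the phase of $s_{z_0+\lambda}(x_k,\cdot)$ on $U_k$, and zero elsewhere. By Theorem 2.1 $i)$ and $ii)$,
$$|M_{jj}|\to\gamma\Lambda_d(\phi)/b,\qquad\sum_{k\ne j}|M_{jk}|\to0.$$
So (7) holds for all late terms.

Fix one such term. Approximate each $f_k$ in $L^1$ by a smooth function supported in $U_k$ and bounded by one. Approximate each $\delta_{x_j}$ weakly by a smooth, strictly positive probability density. Since $s_{z_0+\lambda}$ is continuous, the strict inequalities (7) survive sufficiently good approximations. The resulting task is smooth. ∎

*Proof of Theorem 4.1.* Theorem 2.1 gives $N(\tau,0)<\infty$, so $\gamma_{\rm crit}>0$ by Theorem 3.1.

If $\gamma<\gamma_d$, Lemma C.1 gives $\gamma N(\tau,0)<1$ for large $\tau$, and Proposition 3.2 applies. For Lipschitz $Q_\star$, the rate follows from (6) and Theorem 2.1 $iii)$. For continuous $Q_\star$, approximate it uniformly by Lipschitz functions and use the uniform bound on $\|S(1/t)\|$. This proves $i)$.

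If $\gamma>\gamma_d$, choose $\phi\in[0,\pi/2)$ with $\gamma\Lambda_d(\phi)>1$. Keep $\tau$ fixed, and apply Lemma C.2 with $z_0=\epsilon e^{i\phi}$ and $\epsilon\to0$. This proves $ii)$. The remaining claims follow from $i)$ and $ii)$. ∎

*Proof of Theorem 4.2.* Theorem 3.1 and Lemma C.1 give $\liminf\,\inf_A\gamma_{\rm crit}(A;\tau,\lambda)\ge\gamma_d(\beta)$.

Conversely, let $\gamma_d(\beta)<\gamma<1$. If $\beta<\infty$, choose $\phi$ such that $b:=\sqrt{1+\beta^2\tan^2\phi}<\gamma\Lambda_d(\phi)$. If $\beta=\infty$, take $\phi=0$ and $b=1$. The choice
$$z_0=\tau^{-2}+i(\lambda+\tau^{-2})\tan\phi$$
meets the conditions of Lemma C.2. Thus $\limsup\gamma_{\rm crit}(1;\tau,\lambda)\le\gamma_d(\beta)$, which proves the convergence.

For $d\ge2$, we have $\gamma_d(\beta)\le1/\Lambda_d(0)<1$. For $d=1$, we have $\Lambda_1(\phi)^2=1+\tan^2(\phi/2)$. Hence $\gamma_1(\beta)=1$ if and only if $\beta\tan\phi\ge\tan(\phi/2)$ for all $\phi\in(0,\pi/2)$. The supremum of $\tan(\phi/2)/\tan\phi$ on this interval is $1/2$. ∎

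*Proof of Proposition 4.3.* Let $h(t)=Te^{-(T+\lambda)t}$ and $e_\tau(t)=\tau^{-1}e^{-t/\tau}$ for $t\ge0$, both extended by zero. Then $\|h(t)\|\le\kappa e^{-\lambda t}$ and $\int h=S(\lambda)$.

The vector field is Lipschitz, so the flow exists for all time. With $y_t=r+\gamma P_*\bar Q_t$ and $H=e_\tau*h$, it satisfies $Q=h*y$ and $\bar Q=H*y$. Since $\|e_\tau(\cdot-u)-e_\tau\|_{L^1}\le2u/\tau$,
$$\int_0^\infty\|H(t)\|\,\mathrm dt\le\|S(\lambda)\|+\frac{2\kappa}{\lambda^2\tau}.$$
By Theorem 2.1, $\gamma\|S(\lambda)\|\to\gamma/\gamma_d(\infty)<1$ as $\lambda\to0$. For suitable $\lambda_0$ and $C$, there is thus a fixed $\varrho<1$ such that $\gamma\|S(\lambda)\|\le\gamma\int\|H\|\le\varrho$.

Let $Q_\infty$ be the fixed point of the contraction $Q\mapsto S(\lambda)(r+\gamma P_*Q)$. The function $\Delta_t=\|\bar Q_t-Q_\infty\|$ satisfies
$$\Delta_t\le\gamma\int_0^t\|H(u)\|\,\Delta_{t-u}\,\mathrm du+\|r+\gamma P_*Q_\infty\|\int_t^\infty\|H(u)\|\,\mathrm du.$$
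Taking suprema over finite intervals shows that $\Delta$ is bounded. Then $\limsup\Delta_t\le\varrho\limsup\Delta_t$, so $\Delta_t\to0$, and $Q_t\to Q_\infty$ follows from $Q=h*y$.

Finally, the fixed point equations give
$$\|Q_\infty-Q_{\rm opt}\|\le\varrho\|Q_\infty-Q_{\rm opt}\|+\|S(\lambda)Q_{\rm opt}-Q_{\rm opt}\|,$$
which is the stated bound after rearranging. ∎

*Proof of Corollary 5.1.* Let $\mathcal H$ be the complexified reproducing kernel Hilbert space of $K$, and write $K_x=K(x,\cdot)$. On $\mathcal H$,
$$T=\mathbf E[K_x\otimes K_x],\qquad TP=\mathbf E[K_x\otimes K_{x'}],\qquad Tr=\mathbf E[r(x)K_x].$$
Write (1) as $\dot U=\mathcal LU+g$ with $U_0=0$, on $\mathcal H^2$, or on $\mathcal H$ if $\tau=0$. Let $\mathcal L_m$ and $g_m$ be the empirical versions. By the strong law of large numbers in Hilbert spaces, $\mathcal L_m\to\mathcal L$ and $g_m\to g$ in norm almost surely.

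The operator $\mathcal L$ is a compact perturbation of an operator whose spectrum is a finite subset of $(-\infty,0]$. Its spectrum in the open right half-plane therefore consists of isolated eigenvalues of finite multiplicity. The proof of Proposition 3.3 shows that $g$ is not in the range of $z_0-\mathcal L$. Hence $\Pi g\ne0$, where $\Pi$ is the Riesz projection for a small circle around $z_0$ inside the right half-plane.

The corresponding projections $\Pi_m$ of $\mathcal L_m$ converge to $\Pi$, so $\Pi_mg_m\ne0$ for large $m$. On the finite-dimensional range of $\Pi_m$, all eigenvalues of $\mathcal L_m$ have positive real part. The projection of the empirical flow onto this range is $\mathcal L_m^{-1}(e^{t\mathcal L_m}-I)\Pi_mg_m$, which grows exponentially. ∎
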